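\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The Cost of Keeping Restaking Secure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case stake that keeps a restaking graph secure while it grows, when stakes cannot be taken away. Let all services have security parameter $\alpha\le\frac12$, and let $B$ be their total value divided by $\alpha$. Stake $B$ suffices for separate Proof-of-Stake (PoS) protocols, and it also suffices for any fixed restaking graph. We show that no constant multiple of $B$ suffices for growing graphs. If validators may join running services, the cost is $\Theta(B\log\Delta)$, where $\Delta$ is the largest number of services per validator, even if the future is known. If validator sets are fixed at launch and the future is unknown, the cost is $\Theta(B\min\{\log\Delta,\log\log d\})$, where $d$ is the largest number of validators per service. One simple rule attains both bounds. For fixed graphs, we show that it is NP-hard to distinguish those that can be secured with stake close to $\alpha B$ from those that need stake close to $B$.
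\end{abstract}

\section{Introduction}

In a restaking protocol, a validator uses one stake to secure many services. The stake plays two roles in each of them. It is the collateral that is lost in an attack, and it is the voting weight that makes the attack possible. Because of the second role, stake that is added for one service can make another service insecure. Separate Proof-of-Stake (PoS) protocols do not interact in this way.

Mamageishvili and Sudakov~\cite{ms} compare the capital needs of the two designs. They assume that stakes can be increased but not taken away, and they measure the relative extra stake needed to convert one design into the other. They find that either conversion can be arbitrarily expensive, so neither design dominates. Their extreme examples, however, use security parameters that tend to zero. In practice, the share of stake needed to attack a service is a constant $\alpha$, such as $\frac13$ or $\frac12$. Then both conversions cost at most $1/\alpha$, by~\cite{ms} and Proposition~\ref{static} below.

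This comparison concerns a single conversion of a finished graph. A restaking network is never finished, since its purpose is to let new services launch on existing validators. It must be secure after each change, and the stake placed earlier stays where it is. The following example shows that this has a price.

\begin{example}\label{ex}
Let $\alpha=\frac12$. There are $k$ services of value $1$, each with its own validator of stake $1$. A service of value $2$ is launched with a new validator of stake $2$, who then joins the $k$ old services.
\end{example}

The newcomer holds two thirds of the stake of each old service, and can profitably attack all of them. Suppose that security is restored by adding stake. Let $z\ge2$ be the final stake of the newcomer, and let $j$ old validators end with stake below $z$. The newcomer can attack their services and its own, so $z\ge j+2$. The other $k-j$ old validators have stake at least $2$. Hence at least $k$ was added, and the total is at least $2k+2$. Separate PoS protocols need only $k+2$. So does the final restaking graph if it is funded from scratch, with all stake on the newcomer.

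We show that such losses can accumulate without bound, and we find their exact order.

\paragraph*{Our Contributions}
We use the model of~\cite{ms}. Let $B=\sum_s\pi_s/\alpha_s$, where $\pi_s$ is the value and $\alpha_s$ the security parameter of service $s$. Let $\Delta$ be the largest degree of a validator and $d$ the largest degree of a service.
\begin{enumerate}
\item We give a rule that keeps any growing restaking graph secure, never removes stake, and uses no information about the future. Its total stake is at most $(1+o(1))B\ln\Delta$ as $\Delta\to\infty$. If the validator set of each service is fixed at launch, it is also at most $(1+o(1))B\ln\ln d$ as $d\to\infty$, for any number of services (Theorem~\ref{upper}).

\item Our main result is that both bounds are optimal up to an absolute constant, for every common security parameter $\alpha\le\frac12$ and all sufficiently large degrees (Theorem~\ref{lower}). The lower bounds assume only that the graph stays secure. They do not depend on a particular sufficient condition or on computational limits. If withdrawals are allowed, they still hold for the sum of all deposits. Thus, at practical security parameters, a growing restaking graph can be more expensive than PoS by an unbounded factor.

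\item A fixed graph with common parameter $\alpha$ needs total stake between $\alpha B$ and $B$. We show that, for every fixed rational $\alpha\in(0,1)$ and $\epsilon>0$, it is NP-hard to distinguish at most $(1+\epsilon)\alpha B$ from at least $(1-\epsilon)B$ (Theorem~\ref{hard}). The sufficient condition of EigenLayer~\cite{eigenlayer} leads to total stake $B$. Unless $\mathrm{P}=\mathrm{NP}$, it therefore gives the optimal constant approximation factor, $1/\alpha$.
\end{enumerate}

\subsection*{Related Work}
Restaking graphs and the sufficient condition come from~\cite{eigenlayer}. Durvasula and Roughgarden~\cite{dr} study cascades of attacks that follow a loss of stake, and observe that checking security is coNP-hard. Rewards are studied in~\cite{cp} and partial allocations of stake in~\cite{be}. The closest work is~\cite{ms}, which shows that one aggregation of secure PoS protocols needs relative extra stake at most $d-1$, and that this is tight when security parameters may be arbitrarily small. We are not aware of earlier bounds on the stake needed by a growing graph.

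The sufficient condition has the same form as proportional fairness for divisible public goods~\cite{bms,fgm}, with services as voters and validators as goods. Proposition~\ref{static} is the classical argument of Eisenberg and Gale~\cite{eg} in this language. Banerjee et al.~\cite{banerjee} obtain logarithmic bounds for proportional fairness when the voters are fixed and the goods arrive online. Like their algorithm, our rule combines an amount that is set aside with a greedy step. In our setting the voters also arrive, and the lower bounds must hold for security, which is a weaker requirement. Our multiplicative update comes from online set cover~\cite{aaabn}. Shrinking candidate sets and geometric scales are standard tools for online lower bounds~\cite{anr,fotakis}. The use of many degree scales in Theorem~\ref{hard} follows an idea from the hardness of unique coverage~\cite{dfhs}.

\section{Notation and Model}

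A restaking graph consists of:
\begin{itemize}
\item a set $S$ of services, with values $\pi_s>0$ and security parameters $\alpha_s\in(0,1)$,
\item a set $V$ of validators, with stakes $\sigma_v\ge0$,
\item a set of edges between $S$ and $V$, with at least one edge at each service.
\end{itemize}
We write $N(s)$ and $N(v)$ for neighborhoods, and put $d=\max_s|N(s)|$ and $\Delta=\max_v|N(v)|$. For $A\subseteq V$, let $\sigma(A)=\sum_{v\in A}\sigma_v$. The total stake is $T(\sigma)$ and the total value is $T(\pi)$. The stake securing $s$ is $u_s=\sigma(N(s))$. We regard the graph, the values and the parameters as given, and the stakes as a choice.

\begin{definition}
A set $A\subseteq V$ can attack $s$ if $\sigma(A\cap N(s))>\alpha_su_s$. A stake vector is secure if $u_s>0$ for all $s$ and, for every $A\subseteq V$, the services that $A$ can attack have total value at most $\sigma(A)$.
\end{definition}

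Taking $A=N(s)$ and $A=V$ shows that a secure vector has $u_s\ge\pi_s$ and $T(\sigma)\ge T(\pi)$. Let
$$b_s=\frac{\pi_s}{\alpha_s},\qquad B=\sum_{s\in S}b_s.$$
A PoS protocol is a graph with one service. It is secure if a single validator holds all its stake and this stake is $\pi_s$. It is also secure whenever its total stake is at least $b_s$, however it is divided. Hence separate PoS protocols with stakes $b_s$ stay secure whoever joins or deposits later. This makes $B$ a natural benchmark.

\begin{definition}
A growth sequence is a finite sequence of graphs $G_0,G_1,\dots$, where $G_0$ is empty. Each step may add validators, and then either launches one service with a nonempty neighborhood or adds edges to running services. The sequence is closed if no service gets an edge after its launch.
\end{definition}

For a growth sequence, $B$, $\Delta$ and $d$ refer to its last graph.

\begin{definition}
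A funding rule chooses a secure stake vector $\sigma^t$ for each $G_t$. Its cost is the sum of all deposits, $\sum_t\sum_v\max\{0,\sigma^t_v-\sigma^{t-1}_v\}$, where absent validators have stake $0$. The rule is online if $\sigma^t$ depends only on $G_1,\dots,G_t$ and on the rule's own random choices. It is monotone if it never decreases a stake.
\end{definition}

The cost of a monotone rule is its final total stake.

\begin{question}
How large is the cost of the best funding rule, relative to $B$?
\end{question}

The \emph{load} of a validator is the left side of the following condition:
\begin{equation}\label{load}
\ell_v:=\sum_{s\in N(v)}\frac{b_s}{u_s}\le1\qquad\text{for all }v\in V.
\end{equation}
This is the condition of~\cite{eigenlayer}, imposed also on validators with no stake. It implies security, because
$$\sigma(A)\ge\sum_{v\in A}\sigma_v\ell_v=\sum_{s\in S}\pi_s\,\frac{\sigma(A\cap N(s))}{\alpha_su_s},$$
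and the fraction exceeds $1$ whenever $A$ can attack $s$. Unlike security, condition~\eqref{load} is preserved when stake is added.

\section{Results}

We begin by noting that $B$ is enough for a fixed graph. We then prove upper and lower bounds for growing graphs, and finally return to fixed graphs.

\begin{proposition}\label{static}
Every restaking graph has a stake vector of total $B$ that satisfies~\eqref{load}. For fixed $\epsilon>0$ and rational data, a vector of total $(1+\epsilon)B$ that satisfies~\eqref{load} can be found in polynomial time.
\end{proposition}

\begin{proof}
The concave function $F(\sigma)=\sum_sb_s\ln u_s-T(\sigma)$ attains its maximum on $\sigma\ge0$, and $\partial F/\partial\sigma_v=\ell_v-1$. At the maximum, $\ell_v\le1$ for all $v$, with equality if $\sigma_v>0$. Thus $T(\sigma)=\sum_v\sigma_v\ell_v=B$.

Let $b=\min_sb_s$. By Bernoulli's inequality, adding $t$ to $\sigma_v$ increases $F$ by at least $b\ln(1+t\ell_v/b)-t$. If $\ell_v>1$, the choice $t=b(1-1/\ell_v)$ makes this $b(\ln\ell_v-1+1/\ell_v)$. So all loads are at most $1+\epsilon$ at any point where $F$ is within a small multiple of $\epsilon^2b$ of its maximum. The ellipsoid method finds such a point with $T(\sigma)=B$, and we multiply it by $1+\epsilon$.
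\end{proof}

The vector in Proposition~\ref{static} can be added to any existing stakes. Secure PoS protocols hold at least $T(\pi)$ in total, so aggregating them in one step needs relative extra stake at most $1/\min_s\alpha_s$.

\subsection{The Cost of a Growing Graph}

Consider the following monotone online rule. It keeps track of a part $x_v$ of each stake, which starts at $0$. Every increase of $x_v$ is also added to $\sigma_v$.
\begin{enumerate}
\item When $s$ is launched, add $b_s/|N(s)|$ to $x_v$ for each $v\in N(s)$.
\item Then multiply $x_v$ by $1+b_s/x(N(s))$, simultaneously for all $v\in N(s)$.
\item At the end of every step of the sequence, go through the validators once. If $\ell_v>1$, increase $\sigma_v$ until $\ell_v=1$, without changing $x_v$. We call this a \emph{repair}.
\end{enumerate}
A repair increases no load, so~\eqref{load} holds after each step. The graph therefore stays secure even if validators make further deposits that the rule ignores.

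\begin{theorem}\label{upper}
On every growth sequence, the rule has cost at most
$$\bigl(\ln K+\ln(6+2\ln K)+3\bigr)B$$
with $K=\Delta$. On closed sequences, the same holds with $K=\min\{\Delta,\,2+2\ln d\}$.
\end{theorem}

\begin{proof}
Operations 1 and 2 each cost $b_s$. Let $Z$ be the cost of all repairs, and write the total cost as $2B+Z=RB$. We will show that
\begin{equation}\label{goal}
Z\le B(1+\ln R+\ln K).
\end{equation}
This gives $R\le3+\ln K+\ln R$. Since $\ln R\le R/2$, we get $R\le6+2\ln K$, and substituting this in $\ln R$ proves the theorem.

First, let $K=\Delta$. Consider the potential
$$\sum_sb_s\ln\min\{u_s/b_s,\,R\Delta\},$$
where a service enters the sum after operation 2. At that time $u_s\ge b_s$. So the potential starts at $0$, never decreases, and ends at most at $B\ln(R\Delta)$. The services with $u_s\ge R\Delta b_s$ contribute at most $1/R$ to any load. Hence, during a repair of $v$, the potential grows at rate at least $\ell_v-1/R\ge1-1/R$ per unit of stake. Thus $Z-Z/R\le B\ln(R\Delta)$, and~\eqref{goal} follows from $Z/R\le B$.

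Next, let the sequence be closed and let $K=2+2\ln d$. Denote by $a_s$ the value of $x(N(s))$ just after operation 2 for $s$. The potential $\sum_sb_s\ln(u_s/a_s)$ also starts at $0$ and never decreases, and it grows at rate $\ell_v\ge1$ during a repair of $v$. From now on, $\sigma_v$ and $u_s$ denote final values. We have
\begin{equation}\label{potential}
Z\le\sum_sb_s\ln\frac{u_s}{a_s}.
\end{equation}

For an edge $(s,v)$, let $\beta_v=\sum_{s'\in N(v)}b_{s'}$, and let $\beta_{vs}$ be the part of this sum that comes from services launched no later than $s$. Put
$$\psi_{vs}=\min\{1,\,d\beta_{vs}/\beta_v\}.$$
Operation 2 for $s$ multiplies $x_v$ by $a_s/(a_s-b_s)\ge e^{b_s/a_s}$. Just before it, $x_v\ge\beta_{vs}/d$, because of operation 1. At the end, $x_v\le2\beta_v$, since each launch of some $s'\in N(v)$ adds at most $2b_{s'}$ to $x_v$. Fix $y\in(0,1]$, and consider the services $s\in N(v)$ with $\psi_{vs}\ge y$. Just before operation 2 for the first of them, $x_v\ge y\beta_v/d^2$. So the sum of $b_s/a_s$ over these services is at most $\ln(2d^2/y)$. Integrating over $y$ gives
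\begin{equation}\label{mw}
\sum_{s\in N(v)}\psi_{vs}\frac{b_s}{a_s}\le1+\ln(2d^2)\le K.
\end{equation}

Let $\tilde u_s=\sum_{v\in N(s)}\psi_{vs}\sigma_v$. By~\eqref{mw}, $\sum_sb_s\tilde u_s/a_s\le K\,T(\sigma)=KRB$. Jensen's inequality now gives
$$\sum_sb_s\ln\frac{\tilde u_s}{a_s}\le B\ln(KR).$$
On the other hand, $\tilde u_s\ge u_s\prod_{v\in N(s)}\psi_{vs}$. Comparing a sum with the integral of a decreasing function, we get
$$\sum_sb_s\ln\frac{u_s}{\tilde u_s}\le\sum_v\sum_{s\in N(v)}b_s\ln\frac1{\psi_{vs}}\le\sum_v\int_0^{\beta_v/d}\ln\frac{\beta_v/d}{y}\,\mathrm{d}y=\sum_v\frac{\beta_v}{d}\le B.$$
The last two bounds and~\eqref{potential} give~\eqref{goal}.
\end{proof}

Condition~\eqref{load} can be much stronger than security, so one may hope that a better rule avoids the logarithms. Our main theorem shows that none does.

\begin{theorem}\label{lower}
Let $\alpha\in(0,\frac12]$, and let $K$ be sufficiently large in terms of $\alpha$. The following hold with all security parameters equal to $\alpha$.
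\begin{enumerate}
\item[(a)] There is a growth sequence with at most $K$ services and at most $K$ validators on which every funding rule has cost at least $10^{-5}B\ln K$, even if it knows the sequence in advance.
\item[(b)] There is a random closed growth sequence with at most $K$ services, at most $e^K$ validators and a fixed value of $B$, on which every online funding rule has expected cost at least $10^{-5}B\ln K$.
\end{enumerate}
The rules need not be monotone.
\end{theorem}

The plan is to repeat Example~\ref{ex} on the same services at about $\log K$ scales. This needs three devices. A \emph{fuse} lets a very cheap new service force a large deposit, because each doubling of a validator's stake lets it attack twice as many services. An \emph{umbrella} combines about $1/\alpha$ fuses to gain a factor $1/\alpha$. Finally, the launches are spaced in time so that stake deposited for one scale is of little use at the others.

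\paragraph{The services.}
Let $h=\lceil\log_2(1/\alpha)\rceil\ge1$ and $H=2^h$. For an integer $L\ge1$, chosen later, put $M=2^{L+h}$ and $W=2M^2$. The steps are grouped into rounds, numbered from $1-W$ to $W$. Each round launches $15M$ \emph{ordinary} services. Each of them has value $1$ and comes with a private validator, which has no other edge.

Let $i,r$ be integers with $0\le3r\le i$. A \emph{block} of type $(i,r)$ with \emph{deadline} $c$ is a set of $2^{i-r}$ ordinary services, one from each of the rounds
$$c-q2^i,\qquad 2^{i-r}<q\le2^{i-r+1}.$$
Its \emph{weight} is $4^r2^{-i}$, and its \emph{interval} is $[i-3r,i+3r]$.

A \emph{fuse} of level $i$ with deadline $c$ consists of blocks $P_0,\dots,P_\rho$ and one further service, its \emph{trigger}. Here $\rho=\lfloor i/3\rfloor$, and $P_r$ has type $(i,r)$ and deadline $c$. The trigger has value $2^{i-\rho-2}$, is launched in round $c$, and has no private validator. A \emph{gadget} of level $i$ with deadline $c$ consists of $H$ such fuses and one block of type $(i+h,0)$ with deadline $c$, its \emph{umbrella}. The \emph{size} of the gadget is $2^{i+h}$, the number of services in the umbrella. For each $c\in\{1,\dots,W\}$ and $i\in\{1,\dots,L\}$, we take $M/2^{i+h}$ gadgets of level $i$ with deadline $c$. The sizes of all gadgets sum to $LMW$.

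We fill the blocks so that
\begin{equation}\label{disjoint}
\text{two blocks that share a service have disjoint intervals.}
\end{equation}
To see that this is possible, fix a round. At most $M2^{-r}$ fuse blocks of each type $(i,r)$ need a service from this round, and at most $M$ umbrellas of each type do. So any integer lies in the intervals of at most
$$M+\sum_{r\ge0}(6r+1)M2^{-r}=15M$$
of these blocks. Greedy coloring in order of left endpoints splits the blocks into at most $15M$ classes with pairwise disjoint intervals. We use one service for each class.

Blocks of the same gadget are disjoint. Indeed, the intervals of its fuse blocks all contain $i$. The umbrella is launched before round $c-4^{i+h}$, while the fuses start in round $c-2\cdot4^i$. A \emph{route} of a gadget is the list of the services of the umbrella and of one fuse, in order of launch. It consists of the umbrella, then $P_0,\dots,P_\rho$, and then the trigger. It has at most $2^{i+h}+2^{i+1}\le2M$ services, all from different rounds.

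\paragraph{The validators.}
Each route has its own validators, which have no edges outside the route. Let $V_\Gamma$ be the set of validators of the $H$ routes of a gadget $\Gamma$.

For part (a), a route has one validator. It appears with the trigger in the deadline round, and joins all services of the route in that round.

For part (b), each gadget assigns to each of its services a uniformly random letter from an alphabet of size $8M$. All these letters are independent. A route with $p$ services has one validator for each word of length $p$, present from the first step. This validator is adjacent to the $t$-th service of the route exactly when its first $t$ letters are those of the first $t$ services. These edges are created at launch, so the sequence is closed.

In both cases, the following holds at the end of the deadline round. Every validator of a route is adjacent to an initial segment of the route, possibly empty, and exactly one is adjacent to the trigger.

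For a service $s$ of a gadget $\Gamma$, we call $\sigma(N(s)\cap V_\Gamma)$ its \emph{inside stake} and $\sigma(N(s)\setminus V_\Gamma)$ its \emph{outside stake}. The \emph{score} $\phi(Q)$ of a block $Q$ of $\Gamma$ is its weight times the sum of the outside stakes of its services. These quantities, and $\sigma(V_\Gamma)$, are evaluated at the end of the deadline round of $\Gamma$.

\begin{lemma}\label{gadget}
For every funding rule and every gadget $\Gamma$ of size $k$,
$$\sigma(V_\Gamma)+\sum_{Q\text{ block of }\Gamma}\phi(Q)\ge\frac{k}{32\alpha}.$$
\end{lemma}

\begin{proof}
Let $i$ be the level, so that $k=H2^i$. Consider one fuse. For $r\le\rho$, let $C_r$ be the set of validators of its route that are adjacent to the first service of $P_r$. Let $C_{\rho+1}$ be the neighborhood of the trigger. Then
$$C_{r+1}\subseteq N(s)\cap V_\Gamma\subseteq C_r\qquad\text{for all }s\in P_r.$$
Call the fuse \emph{lit} if $\sigma(C_0)\ge2^{i-1}$.

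Suppose that it is not lit. Security gives $\sigma(C_{\rho+1})\ge2^{i-\rho-2}$. So there is $r\le\rho$ with
$$\sigma(C_r)<2^{i-r-1}\qquad\text{and}\qquad\sigma(C_{r+1})\ge2^{i-r-2}.$$
By security, $C_r$ can attack fewer than half of the $2^{i-r}$ services of $P_r$. Each of the other services has inside stake at least $2^{i-r-2}$, all of it held by $C_r$. Its outside stake is thus at least $\frac{1-\alpha}{\alpha}2^{i-r-2}\ge2^{i-r-3}/\alpha$. Therefore,
$$\phi(P_r)\ge4^r2^{-i}\cdot2^{i-r-1}\cdot\frac{2^{i-r-3}}{\alpha}=\frac{2^i}{16\alpha}.$$
If at least $H/2$ fuses are not lit, the lemma follows.

We may now assume that more than $H/2$ fuses are lit, and also that $\sigma(V_\Gamma)<k/(16\alpha)\le Hk/16$. The sets $C_0$ of different fuses are disjoint, so fewer than $H/4$ of them have stake at least $k/4$. Hence more than $H/4$ of them have stake in $[2^{i-1},k/4)$, and together these hold more than $k/8$. Taking them one at a time, we find a union $A$ with $k/8\le\sigma(A)<3k/8$.

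Every member of $A$ is adjacent to the whole umbrella. By security, there are more than $k/2$ services of the umbrella that $A$ cannot attack. Each has total stake at least $k/(8\alpha)$, and hence outside stake at least $k/(16\alpha)$. The umbrella has weight $1/k$, so its score is at least $k/(32\alpha)$.
\end{proof}

The next lemma limits how much one deposit can contribute to the scores.

\begin{lemma}\label{interference}
The blocks that contain a given service have total weight at most $4$. Moreover, fix a round $\tau$ and a route of a gadget $\Gamma$. Consider the pairs $(s,Q)$ in which $s$ is a service of the route launched no later than round $\tau$, and $Q\ni s$ is a block of another gadget with deadline at least $\tau$. The sum of the weights of $Q$ over these pairs is at most $22$.
\end{lemma}

\begin{proof}
By~\eqref{disjoint}, a service lies in at most one block of each type. The first claim follows from
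$$\sum_{r\ge0}\sum_{i\ge3r}4^r2^{-i}=4.$$

Let $X$ be either the umbrella of the route or the union of its fuse blocks. In both cases, the types of the blocks that form $X$ have a common first coordinate $j$. We have $|X|\le2^{j+1}$, and the launch rounds of the services of $X$ are at least $2^j$ apart.

We count the pairs with $s\in X$ and $Q$ of type $(i,r)$. By~\eqref{disjoint}, there are none unless $|i-j|>3r$, and each $s$ occurs at most once. So there are at most $2^{j+1}$ pairs. Also, $s$ is launched at most $2^{2i-r+1}$ rounds before the deadline of $Q$, so its round lies in $[\tau-2^{2i-r+1},\tau]$. So there are at most $1+2^{2i-r+1-j}$ pairs. We use the first bound for $i>j+3r$ and the second for $i<j-3r$. The terms $1$ contribute weight at most $4$, as above. The total weight is therefore at most
$$\sum_{r\ge0}\sum_{i>j+3r}2^{2r+1+j-i}+4+\sum_{r\ge0}\sum_{i<j-3r}2^{r+1+i-j}\le4+4+\frac83<11.$$
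Adding the two choices of $X$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $y(v,\tau)$ be the sum of the deposits on $v$ in round $\tau$. The cost is $Y=\sum_{v,\tau}y(v,\tau)$. The stake of $v$ at the end of round $c$ is at most $\sum_{\tau\le c}y(v,\tau)$. The sets $V_\Gamma$ are disjoint, so $\sum_\Gamma\sigma(V_\Gamma)\le Y$.

Let $\Lambda(v,\tau)$ be the sum of the weights of $Q$ over the following pairs $(s,Q)$: the block $Q\ni s$ belongs to a gadget $\Gamma$ with $v\notin V_\Gamma$, its deadline is at least $\tau$, and $v$ is adjacent to $s$ at that deadline. Summing Lemma~\ref{gadget} over all gadgets gives
\begin{equation}\label{sum}
\frac{LMW}{32\alpha}\le Y+\sum_{v,\tau}y(v,\tau)\Lambda(v,\tau).
\end{equation}
If $v$ is a private validator, then $\Lambda(v,\tau)\le4$ by Lemma~\ref{interference}. Now let $v$ belong to a route with deadline $c$.

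In part (a), $v$ has no edges before round $c$, and its whole route is launched by round $c$. Lemma~\ref{interference}, applied to round $c$, gives $\Lambda(v,\tau)\le22$ for every $\tau$.

In part (b), Lemma~\ref{interference} gives $\Lambda(v,\tau)\le22$ unless $v$ is adjacent to a service launched after round $\tau$. In that case, its first claim gives $\Lambda(v,\tau)\le4\cdot2M$. This case requires the word of $v$ to match the letter of the first service of the route that is launched after round $\tau$. The match has probability $1/(8M)$. It is independent of $y(v,\tau)$, because the rule is online. Hence $\mathbb E[y(v,\tau)\Lambda(v,\tau)]\le23\,\mathbb E[y(v,\tau)]$.

In both parts, \eqref{sum} gives $\mathbb E[Y]\ge LMW/(768\alpha)$, and in part (a) no expectation is needed.

It remains to count. There are $30MW$ ordinary services. For each deadline there are $M/2^i$ fuses of level $i$. So there are at most $MW$ triggers, and their total value is at most $\frac14MW\sum_{i\ge1}2^{-\lfloor i/3\rfloor}=\frac54MW$. Thus $B\le32MW/\alpha$, and
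$$\mathbb E[Y]\ge\frac{LB}{24576}.$$
There are at most $31MW=62M^3$ services. There are at most $62M^3$ validators in part (a), and at most $62M^3(8M)^{2M}\le e^{62M^3}$ in part (b). Choose the largest $L$ with $62M^3\le K$. Then $L\ge\frac13\log_2(K/62)-h-1$, which is at least $\frac13\ln K$ for large $K$. This proves both parts.
\end{proof}

We apply part (a) with $K=\Delta$ and part (b) with $K=\min\{\Delta,\ln d\}$. Together with Theorem~\ref{upper}, this answers our question.

\begin{corollary}\label{tight}
Let all security parameters equal $\alpha\le\frac12$, and let $\Delta$ and $d$ be sufficiently large in terms of $\alpha$. On sequences with validator degrees at most $\Delta$, the best online rule has worst-case cost $\Theta(B\log\Delta)$. On closed sequences that also have service degrees at most $d$, it has worst-case cost $\Theta(B\min\{\log\Delta,\log\log d\})$. The implied constants are absolute.
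\end{corollary}

The two bounds have different causes. A closed sequence that is known in advance can be funded at cost $B$: when a validator appears, give it its stake from Proposition~\ref{static} for the last graph. So the double logarithm is the price of not knowing the future. When validators can join running services, part (a) shows that this knowledge does not change the order of the worst-case cost.

We can also state the result in terms of the PoS savings of~\cite{ms}. Suppose that each service of a closed sequence arrives as a secure PoS protocol, whose stakes are added to those of its validators. Stakes are never taken away, and extra stake is added online to keep the graph secure.

\begin{corollary}
Under the assumptions of Corollary~\ref{tight}, the optimal worst-case ratio of the extra stake to the stake brought by the PoS protocols is $\Theta(\alpha^{-1}\min\{\log\Delta,\log\log d\})$.
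\end{corollary}

\begin{proof}
The protocols bring at least $T(\pi)=\alpha B$. For the upper bound, run the rule of Theorem~\ref{upper} and ignore their stakes. For the lower bound, use Theorem~\ref{lower}(b). Let each ordinary service bring its value as the stake of its private validator, and each trigger bring its value as the stake of its only neighbor. These stakes sum to $\alpha B$ and reveal no future letter.
\end{proof}

\subsection{The Cost of a Fixed Graph}

For separate PoS protocols, the least total stake is $T(\pi)$, and it is trivial to attain. Let $\mathrm{OPT}(G)$ be the infimum of $T(\sigma)$ over the secure stake vectors of a restaking graph $G$. If all security parameters equal $\alpha$, Proposition~\ref{static} gives $T(\pi)\le\mathrm{OPT}(G)\le T(\pi)/\alpha$. We show that it is hard to tell the two ends apart.

\begin{theorem}\label{hard}
Fix a rational $\alpha\in(0,1)$ and a sufficiently small $\epsilon>0$. For graphs whose security parameters all equal $\alpha$, it is NP-hard to distinguish $\mathrm{OPT}(G)\le(1+\epsilon)T(\pi)$ from $\mathrm{OPT}(G)\ge(1-\epsilon)T(\pi)/\alpha$.
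\end{theorem}

\begin{proof}
We use the hardness of Label Cover~\cite{almss,raz}, in its biregular form (see~\cite{feige}). An instance is a biregular bipartite graph with parts $X$ and $U$, with a map $p_{xu}:\Sigma\to\Sigma'$ for each edge. Labels $a_x\in\Sigma$ and $a_u\in\Sigma'$ satisfy the edge if $p_{xu}(a_x)=a_u$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a fraction $\delta$.

Let $\eta<1-\alpha$ be the reciprocal of a large integer. Put $\delta=\eta^6$, $J=\eta^{-6}$, and $D_j=2^j\eta^{-6}$ for $1\le j\le J$. Replacing every vertex of $X$ by $D_J$ copies does not change the best fraction of satisfied edges. So we may assume that the degrees in $U$ are at least $D_J$.

For each $x\in X$, create validators $(x,a)$ for $a\in\Sigma$, and a \emph{control} service of value $\eta$ that is adjacent to them. Next, consider the following experiment. Choose $j\in\{1,\dots,J\}$, $u\in U$ and a copy number in $\{1,\dots,|X|\}$ uniformly and independently. Choose a uniform set $Y$ of $D_j$ neighbors of $u$. Choose a set $F\subseteq\Sigma'$ that contains each label independently with probability $\eta$. For each outcome, create a \emph{test} service whose value is $|X|$ times the probability of the outcome. It is adjacent to a private validator and to all $(x,a)$ with $x\in Y$ and $p_{xu}(a)\in F$. The graph has polynomial size, and $T(\pi)=(1+\eta)|X|$.

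Suppose that a labeling satisfies all edges. The services adjacent to the validators $(x,a_x)$ are the control services and the tests with $a_u\in F$. Their total value is $2\eta|X|$. By Proposition~\ref{static}, we can secure them with stake $2\eta|X|/\alpha$ on these validators. For each other test, give its private validator a stake equal to its value. All remaining stakes are $0$. After deleting the validators with no stake, we have a disjoint union of secure graphs, which is secure. Hence $\mathrm{OPT}(G)\le(1+2\eta/\alpha)|X|$.

Now suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Let $\sigma$ be secure. We may assume that $T(\sigma)\le|X|/\alpha$, since otherwise~\eqref{sound} below holds. Put $w_x=\sum_a\sigma_{(x,a)}$. The control services force $w_x\ge\eta$, and the average of $w_x$ is at most $1/\alpha$. We prove two facts about a random test.

First, with probability at least $1-3\eta/\alpha$, every neighbor of the test has stake at most $\eta^5D_j$. Each outcome has probability at most $1/|X|$, so the private validator has expected stake at most $1/\alpha$. By Markov's inequality, it violates the bound with probability at most $\eta/\alpha$. By biregularity, the expected number of $x\in Y$ with $w_x>\eta^5D_j$ is
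$$\frac1{|X|}\sum_{x\in X}\frac1J\sum_{j:\,D_j<w_x/\eta^5}D_j\le\frac1{|X|}\sum_{x\in X}\frac{2w_x}{J\eta^5}\le\frac{2\eta}{\alpha}.$$

Second, with probability at least $1-\eta$, the neighbors of the test hold stake at least $\eta^2D_j/2$. Let $\mu_x(a)=\sigma_{(x,a)}/w_x$. Let $\nu_u$ be the distribution of $p_{xu}(a)$, where $x$ is a uniform neighbor of $u$ and $a$ is drawn from $\mu_x$. Drawing all labels independently from these distributions satisfies an expected fraction $\mathbb E_u\|\nu_u\|_2^2$ of the edges, so this number is at most $\delta$. It follows that $\mathbb E(\nu_u(F)-\eta)^2\le\delta$. Let $f$ be the average of $\mu_x(p_{xu}^{-1}(F))$ over $x\in Y$. Given $j$, $u$ and $F$, it has mean $\nu_u(F)$ and variance at most $1/D_j$. So $\mathbb E(f-\eta)^2\le2\eta^6$, and $\Pr[f<\eta/2]\le8\eta^4\le\eta$. The neighbors hold at least $\eta D_jf$, which proves the second fact.

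Thus, with probability at least $1-4\eta/\alpha$, no validator holds more than a share $2\eta^3$ of the stake of the test. Call such a test \emph{dispersed}. Let $A$ contain each validator independently with probability $\alpha+\eta$. The share of $A$ in a dispersed test has mean $\alpha+\eta$ and variance at most $\eta^3/2$. By Chebyshev's inequality, $A$ can attack the test with probability at least $1-\eta$. Taking expectations in the definition of security gives
\begin{equation}\label{sound}
(\alpha+\eta)T(\sigma)\ge(1-\eta)(1-4\eta/\alpha)|X|.
\end{equation}
The theorem follows by taking $\eta$ small enough.
\end{proof}

\subsection*{Interpretation of Results}

For a common security parameter $\alpha$, converting a secure restaking graph to PoS needs relative extra stake at most $1/\alpha$~\cite{ms}. Theorem~\ref{lower} shows that, for $\alpha\le\frac12$, a growing restaking graph can lose an unbounded factor to PoS. The loss arises because every deposit changes the voting weights in all services of the depositor. A design in which stake is allocated to each service separately does not have it.

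If stake is shared, the rules of admission matter. When validator sets are fixed at launch, the overhead is small for any number of services. With at most $10^6$ validators per service, the inequality $R\le3+\ln K+\ln R$ from the proof of Theorem~\ref{upper} gives a cost below $9B$. When validators can join running services, Theorem~\ref{lower}(a) rules out any bound that is doubly logarithmic in $d$.

Our lower bounds are worst-case and asymptotic, and we did not optimize their constant. They do not estimate the overhead of any existing network.

\section{Conclusion}

We determined the order of the worst-case stake that keeps a growing restaking graph secure, for every common security parameter $\alpha\le\frac12$. Relative to the PoS benchmark $B$, it is $\Theta(\log\Delta)$ in general, and $\Theta(\min\{\log\Delta,\log\log d\})$ for online rules when validator sets are fixed at launch. For a fixed graph, $1/\alpha$ is the threshold for approximating the least secure stake in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.

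All our upper bounds use the EigenLayer condition, so no other sufficient condition improves their order in the worst case. This does not settle the question of~\cite{ms} about checkable conditions with positive restaking savings, which concerns given stake vectors. It also remains open to find the optimal leading constants in Corollary~\ref{tight}.

\begin{thebibliography}{99}

\bibitem{aaabn} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.

\bibitem{anr} Y.~Azar, J.~Naor and R.~Rom. The competitiveness of on-line assignments. \emph{J. Algorithms} 18, 1995.

\bibitem{banerjee} S.~Banerjee, V.~Gkatzelis, S.~Hossain, B.~Jin, E.~Micha and N.~Shah. Proportionally fair online allocation of public goods with predictions. arXiv:2209.15305, 2022.

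\bibitem{be} R.~Bar-Zur and I.~Eyal. Elastic restaking networks. arXiv:2503.00170, 2025.

\bibitem{bms} A.~Bogomolnaia, H.~Moulin and R.~Stong. Collective choice under dichotomous preferences. \emph{J. Econom. Theory} 122, 2005.

\bibitem{cp} T.~Chitra and M.~Pai. How much should you pay for restaking security? arXiv:2408.00928, 2024.

\bibitem{dfhs} E.~Demaine, U.~Feige, M.~Hajiaghayi and M.~Salavatipour. Combination can be hard: approximability of the unique coverage problem. \emph{SIAM J. Comput.} 38, 2008.

\bibitem{dr} N.~Durvasula and T.~Roughgarden. Robust restaking networks. In \emph{ITCS}, 2025.

\bibitem{eigenlayer} EigenLayer Team. EigenLayer: the restaking collective. Whitepaper, 2023.

\bibitem{eg} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: the pari-mutuel method. \emph{Ann. Math. Statist.} 30, 1959.

\bibitem{fgm} B.~Fain, A.~Goel and K.~Munagala. The core of the participatory budgeting problem. In \emph{WINE}, 2016.

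\bibitem{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.

\bibitem{fotakis} D.~Fotakis. On the competitive ratio for online facility location. \emph{Algorithmica} 50, 2008.

\bibitem{ms} A.~Mamageishvili and B.~Sudakov. The cost of secure restaking vs. Proof-of-Stake. arXiv:2505.24440, 2025; version of March 2026.

\bibitem{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.

\end{thebibliography}

\end{document}
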